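\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\title{Polynomial Rank Property for Computing\\ Exact Correlated Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dai \cite{dai} showed that a correlated equilibrium can be computed efficiently in polymatrix games where each player receives the maximum of their edge payoffs. We extend this conclusion to every succinct game of polynomial type that has rational utilities and the \emph{polynomial rank property}: across each cut of a given tree on the players, each utility function is entrywise within $2^{-L}$ of a matrix whose rank is polynomial in $L$ and the input size. Our algorithm is deterministic, finds an exact correlated equilibrium in polynomial time, and evaluates utilities only at pure profiles. Yet expected utilities in such games cannot in general be approximated in polynomial time unless $\mathsf{P}=\mathsf{UP}$.

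We obtain exact equilibria for all sorted linear polymatrix games, answering a question of Dai. We also obtain them for read-once formulas over $+,\times,/$ in positive edge payoffs, where the polynomial expectation property fails. For $\ell_\rho$ norms of nonnegative edge payoffs, we obtain $\eps$-correlated equilibria in time polynomial in the input size and $\log(1/\eps)$. Finally, we show that the polynomial growth in $L$ cannot be relaxed for deterministic query algorithms.
\end{abstract}

\section{Background}

Our starting point is the method of Papadimitriou and Roughgarden \cite{pr}, which turns an algorithm for expected utilities into an algorithm for correlated equilibria, and its application by Dai \cite{dai} to a nonlinear variant of polymatrix games. The following subsections fix notation and review these results and their known limits.

\subsection{Succinct Games}

A \emph{succinct game} $G=(I,T,U)$ is specified by a polynomial-time recognizable set $I$ of inputs and two polynomial-time algorithms. For $z\in I$, the algorithm $T$ gives the number $n\ge2$ of players and the sizes of their strategy sets $S_1,\dots,S_n$. The algorithm $U$ gives the utility $u_p(s)=U(z,p,s)$ of player $p$ at a pure profile $s\in S=\prod_pS_p$. Put $m=\max_p|S_p|$. The game has \emph{polynomial type} if $n,m\le\poly(|z|)$.

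Unless we say otherwise, utilities are rational, with numerators and denominators of absolute value at most $B=2^b$ for a known integer $b\ge1$. In a succinct game we can take $b\le\poly(|z|)$. We also consider succinct games with \emph{real utilities}. By this we mean that $|u_p(s)|\le2^{\poly(|z|)}$ and that $u_p(s)$ can be computed deterministically to within $2^{-L}$ in time $\poly(|z|,L)$.

\subsection{Correlated Equilibria}

Let $N=\sum_p|S_p|^2$. The \emph{regret vector} $g(s)\in\mathbb R^N$ of a profile $s$ has coordinates
$$g_{pij}(s)=\mathbf 1[s_p=i]\,\big(u_p(j,s_{-p})-u_p(s)\big),\qquad i,j\in S_p.$$
A distribution $\mu$ on $S$ is an \emph{$\eps$-correlated equilibrium} if every coordinate of $\mathbb E_{s\sim\mu}[g(s)]$ is at most $\eps$. It is an \emph{exact} correlated equilibrium if this holds with $\eps=0$. Our algorithms output a distribution by listing its support and probabilities.

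\subsection{Polynomial Expectation Property}

A succinct game has the \emph{polynomial expectation property} if $\mathbb E_{s\sim x}[u_p(s)]$ can be computed in polynomial time from $z$, $p$ and a rational product distribution $x=(x_1,\dots,x_n)$. The ``Ellipsoid Against Hope'' algorithm of \cite{pr}, in the exact form due to Jiang and Leyton-Brown \cite{jlb}, gives the following.

\begin{theorem}[\cite{pr,jlb}]\label{thm:pr}
In a succinct game of polynomial type with the polynomial expectation property, an exact correlated equilibrium can be computed in polynomial time.
\end{theorem}

Farina and Pipis \cite{fp} extend the method to linear deviations in polyhedral games, under an analogous assumption on expectations. Without polynomial type, finding a high-accuracy correlated equilibrium with a prescribed polynomial support size is $\mathsf{PPAD}$-hard \cite{adf}.

If utilities can only be queried at pure profiles, exact correlated equilibria of general games require exponentially many queries \cite{bb,hn}. We use the following consequence of Theorem~A of Hart and Nisan. The \emph{cost} of an algorithm is the number of its queries plus the support size of its output.

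\begin{theorem}[\cite{hn}]\label{thm:hn}
A deterministic algorithm that finds an exact correlated equilibrium of every $n$-player two-strategy game with utilities in $\{0,1\}$ has worst-case cost $2^{\Omega(n)}$.
\end{theorem}

Goldberg and Roth \cite{gr} show that a short description of the game reduces the number of queries needed for approximate equilibria. Our concern is exact equilibria and running time.

\subsection{Polymatrix Games}

The input of a polymatrix game lists a two-player game with rational payoffs for each pair of players. From the viewpoint of player $p$, each opponent $q$ contributes an \emph{edge payoff} $e_q=U_{pq}(s_p,s_q)$. In a \emph{polymatrix variant}, $p$ receives $f(e)$, where $e=(e_q)_{q\ne p}$ and $f$ may depend on $z$ and $p$. The standard model takes $f$ to be the sum.

Papadimitriou and Roughgarden asked about the case $f=\max$, called \emph{Max-Polymatrix}. Dai \cite{dai} proved that it has the polynomial expectation property by conditioning on the edge that attains the maximum, so Theorem~\ref{thm:pr} applies.

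\section{Correlated Equilibria from the Polynomial Rank Property}

Dai leaves two questions open. The first is which other functions $f$ can be handled, and in particular whether every linear combination of the sorted edge payoffs can be. The second is how far the polynomial expectation property is needed. We approach both through a structural condition on the utilities.

For a set $A$ of players, write $S_A=\prod_{q\in A}S_q$ and $S_{-A}=\prod_{q\notin A}S_q$. The \emph{flattening} of $u:S\to\mathbb R$ at $A$ is the matrix with entries $u(t,c)$, whose rows are indexed by $t\in S_A$ and columns by $c\in S_{-A}$. The \emph{$\gamma$-rank} of a matrix is the least rank of a real matrix that differs from it by at most $\gamma$ in every entry.

A \emph{layout} is a rooted tree whose leaves are the $n$ players and whose internal nodes each have two children. Let $A_v$ be the set of leaves below a node $v$. The \emph{$\gamma$-width} of $u$ on a layout is the largest $\gamma$-rank of its flattenings at the sets $A_v$. This is an entrywise approximate form of the hierarchical rank of a tensor \cite{gras}.

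\begin{definition}
A succinct game has the \emph{polynomial rank property} if there are an integer constant $\kappa$ and a polynomial-time algorithm that maps $z$ to layouts $\mathcal T_1,\dots,\mathcal T_n$ such that, for every $p$ and every integer $L\ge1$, the $2^{-L}$-width of $u_p$ on $\mathcal T_p$ is at most $(|z|+L)^\kappa$.
\end{definition}

The low-rank approximations only have to exist; they are not given to us. Our main result is as follows.

\begin{theorem}\label{thm:main}
Let $G$ be a succinct game of polynomial type with the polynomial rank property.
\begin{enumerate}
\item[(a)] If $G$ has rational utilities, an exact correlated equilibrium can be computed in time $\poly(|z|)$.
\item[(b)] If $G$ has real utilities, an $\eps$-correlated equilibrium can be computed in time $\poly(|z|,\log(1/\eps))$.
\end{enumerate}
The algorithm is deterministic, accesses the utilities only by evaluating them at pure profiles, and outputs a distribution on at most $N+1$ profiles.
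\end{theorem}

Section~\ref{sec:variants} shows that Max-Polymatrix, among other families, has this property with arbitrary layouts. We derive Theorem~\ref{thm:main} from a statement about individual games. Throughout, we may assume that $\eps\le1$ is a power of two.

\begin{theorem}\label{thm:quant}
There is a deterministic algorithm which, given the strategy sets, $b$, $\eps$, layouts $\mathcal T_p$ and pure-profile queries to rational utilities, returns an $\eps$-correlated equilibrium on at most $N+1$ profiles. The equilibrium is exact if $\eps\le\eps_0:=2^{-4b(N+1)^2}$.

The running time is $\poly(n,m,b,r,\log(1/\eps))$ for any integer $r\ge1$ such that each $u_p$ has $\gamma$-width at most $r$ on $\mathcal T_p$, where
\begin{equation}\label{eq:gamma}
\gamma=\frac{\eps}{64n^2\sqrt{r\lambda}},\qquad \lambda=\Big\lceil\log_2\frac{128n^2rB}{\eps}\Big\rceil .
\end{equation}
The algorithm does not need to know $r$.
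\end{theorem}

The idea is that Ellipsoid Against Hope can run on incorrect expected utilities. It only needs estimates that are right at pure profiles and that nearly obey the law of total expectation at the distributions it visits. We build estimates from a short list of columns of each flattening. When they violate that law, we trace the violation to a column that the list fails to account for, and add it. Low approximate rank limits how often this can happen.

Several ingredients are borrowed. The stationary product distribution comes from \cite{hs,pr}, and its rounding by conditional expectations from \cite{jlb}. Repeatedly shrinking a measure by Carath\'eodory's theorem is the recombination method of Litterer and Lyons \cite{ll}. Growing a list of tests from counterexamples follows exact automata learning \cite{ang,bbbkv} and resembles tensor cross approximation \cite{ot}. The determinant estimate in Lemma~\ref{lem:count} adapts the analysis of greedy reduced bases by DeVore, Petrova and Wojtaszczyk \cite{dpw}.

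Fix any $r$ as in Theorem~\ref{thm:quant}; one always exists, for example $r=|S|$. Set
$$\theta=\frac{\eps}{8n^2},\qquad K=2r\lambda .$$
The algorithm uses $\theta$, while $K$ appears only in the analysis. We write $x^{q\to a}$ for the product distribution $x$ with $x_q$ replaced by the point mass at $a\in S_q$.

\subsection{Estimating Expected Utility}

Fix a player $p$. A \emph{context} for a node $v$ of $\mathcal T_p$ is an element $c\in S_{-A_v}$. The root has only the empty context. For a signed measure $\nu$ on $S_{A_v}$, put
$$u_p(\nu,c)=\sum_{t}\nu(t)\,u_p(t,c).$$
Every internal node $v$ of every layout stores its own list $C_v$ of contexts, which is initially empty.

Given a product distribution $x$, we define a distribution $\nu_v(x)$ on $S_{A_v}$ for each node, working upwards. At a leaf $q$, let $\nu_q(x)=x_q$. At an internal node $v$ with children $v',v''$, form the product $\pi_v(x)=\nu_{v'}(x)\times\nu_{v''}(x)$. Consider the following system, with one unknown $\nu(t)$ for each $t$ in the support of $\pi_v(x)$:
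\begin{equation}\label{eq:compress}
\nu\ge0,\qquad\sum_t\nu(t)=1,\qquad u_p(\nu,c)=u_p(\pi_v(x),c)\quad\text{for all }c\in C_v .
\end{equation}
It is feasible, since $\pi_v(x)$ solves it. Let $\nu_v(x)$ be the basic feasible solution returned by a fixed deterministic polynomial-time algorithm. Its support has at most $|C_v|+1$ points. Our \emph{estimate} of the expected utility is
$$E_p(x)=u_p(\nu_{\mathrm{root}}(x),\emptyset).$$

\begin{lemma}\label{lem:est}
For fixed lists, $\nu_v(x)$ depends only on $(x_q)_{q\in A_v}$, and $E_p(s)=u_p(s)$ for every pure profile $s$. If all lists have fewer than $K$ entries, then all $\pi_v(x)$, $\nu_v(x)$ and $E_p(x)$ can be computed in time polynomial in $n,m,b,K$ and the bit length of $x$.
\end{lemma}

\begin{proof}
The first claim follows by induction on the tree. At a pure profile, every $\pi_v$ and $\nu_v$ is the point mass at the restriction of that profile, which gives the second claim.

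System \eqref{eq:compress} has at most $(m+K)^2$ unknowns and $K$ equations, so it remains to bound the bit lengths. After we clear the denominators of the utilities, its coefficient matrix is an integer matrix of size $\poly(m,K,b)$. Suppose the weights at the two children have common denominators $M'$ and $M''$. Then the right-hand side has common denominator $M'M''$. By Cramer's rule, the weights of $\nu_v(x)$ have a common denominator of at most $M'M''\,2^{\poly(m,K,b)}$. Each node of the tree contributes its factor once, so every denominator has at most $n\cdot\poly(m,K,b)$ bits more than $x$ has.
\end{proof}

\subsection{Repairing the Estimates}

Define the \emph{defect}
$$\delta_p(x,q)=E_p(x)-\sum_{a\in S_q}x_q(a)\,E_p(x^{q\to a}).$$
True expectations have defect zero. The next lemma traces a large defect to one node.

\begin{lemma}\label{lem:repair}
Suppose $|\delta_p(x,q)|>2n\theta$. Then, in time polynomial in the parameters of Lemma~\ref{lem:est}, we can find an internal node $v$ of $\mathcal T_p$, a context $c$ for $v$, and a product distribution $x'$ such that
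\begin{equation}\label{eq:witness}
\big|u_p\big(\nu_v(x')-\pi_v(x'),\,c\big)\big|>\theta .
\end{equation}
\end{lemma}

\begin{proof}
Let $v_0,\dots,v_h$ be the path from the root to the leaf $q$, so $h\le n-1$. Put
$$D_k=\nu_{v_k}(x)-\sum_a x_q(a)\,\nu_{v_k}(x^{q\to a}).$$
We walk down the path, maintaining a context $c_k$ for $v_k$ with
\begin{equation}\label{eq:inv}
|u_p(D_k,c_k)|>2(n-k)\theta .
\end{equation}
For $k=0$ and the empty context, this is the hypothesis.

At step $k<h$, test \eqref{eq:witness} with $v=v_k$, $c=c_k$ and each $x'\in\{x\}\cup\{x^{q\to a}:a\in S_q\}$. If it holds for one of them, we are done. Otherwise, replacing each $\nu_{v_k}$ by $\pi_{v_k}$ in $D_k$ changes $u_p(D_k,c_k)$ by at most $2\theta$. Let $w$ be the sibling of $v_{k+1}$. Since $q\notin A_w$, Lemma~\ref{lem:est} gives $\nu_w(x^{q\to a})=\nu_w(x)$ for every $a$. The measure obtained by the replacement is therefore $D_{k+1}\times\nu_w(x)$, and so
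$$\Big|\sum_t\nu_w(x)(t)\;u_p\big(D_{k+1},(t,c_k)\big)\Big|>2(n-k-1)\theta .$$
As $\nu_w(x)$ is a probability distribution, some $t$ in its support makes $c_{k+1}=(t,c_k)$ satisfy \eqref{eq:inv}. We find it by enumeration.

At the leaf we have $D_h=x_q-x_q=0$, so \eqref{eq:inv} cannot hold for $k=h$. Hence one of the earlier tests succeeds.
\end{proof}

A \emph{repair} appends the context $c$ found by Lemma~\ref{lem:repair} to $C_v$. The lists never change in any other way.

\begin{lemma}\label{lem:count}
In any sequence of repairs, no list reaches length $K$.
\end{lemma}

\begin{proof}
Suppose $c_1,\dots,c_K$ are appended, in this order, at a node $v$ of $\mathcal T_p$. Let $d_i$ be the signed measure $\nu_v(x')-\pi_v(x')$ that satisfied \eqref{eq:witness} just before $c_i$ was appended. Then $\|d_i\|_1\le2$. Consider the $K\times K$ matrix $H_{ij}=u_p(d_i,c_j)$. By \eqref{eq:compress} we have $H_{ij}=0$ for $j<i$, and by \eqref{eq:witness} we have $|H_{ii}|>\theta$. Thus
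$$|\det H|>\theta^K .$$

Let $\sigma_1\ge\dots\ge\sigma_K$ be the singular values of $H$. Its entries have absolute value at most $2B$, so $\sigma_1\le2BK$. Now replace the flattening of $u_p$ at $A_v$ by an approximation of rank at most $r$ and error at most $\gamma$. This turns $H$ into a matrix of rank at most $r$ and moves each entry by at most $2\gamma$. The Eckart--Young theorem therefore gives $\sum_{j>r}\sigma_j^2\le4\gamma^2K^2$.

We have $K-r\ge K/2$, and \eqref{eq:gamma} says that $\gamma^2=\theta^2/(32K)$. By the inequality of arithmetic and geometric means,
$$\prod_{j>r}\sigma_j\le\Big(\frac{4\gamma^2K^2}{K-r}\Big)^{(K-r)/2}\le(8\gamma^2K)^{(K-r)/2}=\Big(\frac\theta2\Big)^{K-r}.$$
Hence $\theta^K<(2BK)^r(\theta/2)^{K-r}$, which rearranges to $2^K<(4BK/\theta)^r$. On the other hand, $2^\lambda\ge16rB/\theta$ by \eqref{eq:gamma}, so
$$\frac{4BK}\theta=\frac{8r\lambda B}\theta\le\lambda2^{\lambda-1}<2^{2\lambda}.$$
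Together these give $2^K<2^{2r\lambda}=2^K$, a contradiction.
\end{proof}

\subsection{Finding a Violated Constraint}

Let $\Delta_N$ be the probability simplex in $\mathbb R^N$, and let $y\in\Delta_N$ be rational. For each $p$, consider the Markov chain on $S_p$ that moves from $i$ to $j\ne i$ with probability $y_{pij}$ and otherwise stays at $i$. A stationary distribution $x_p$ can be found by linear programming, and it satisfies
\begin{equation}\label{eq:stat}
\sum_ix_p(i)\,y_{pij}=x_p(j)\sum_ky_{pjk}\qquad\text{for all }j\in S_p .
\end{equation}
For any product distribution $x$, define
$$\Phi(x)=\sum_{p}\sum_{i,j\in S_p}y_{pij}\,x_p(i)\,\big(E_p(x^{p\to j})-E_p(x^{p\to i})\big).$$
Algorithm~\ref{alg:sep} fixes the players' strategies one at a time while keeping $\Phi$ small.

\begin{algorithm}
\caption{Find a Profile with Small Weighted Regret}\label{alg:sep}
\begin{algorithmic}
\State {\bfseries Input:} $y\in\Delta_N$ \Comment{the lists $C_v$ persist between calls}
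\State $x\gets$ a product distribution satisfying \eqref{eq:stat} for every $p$
\For{$q=1,\dots,n$}
\If{$|\delta_p(x^{p\to i},q)|>2n\theta$ for some $p\ne q$ and $i\in S_p$}
\State perform a repair, and restart the algorithm on the same $y$ \Comment{Lemma~\ref{lem:repair}}
\EndIf
\State $x\gets x^{q\to a}$, where $a\in S_q$ minimizes $\Phi(x^{q\to a})$
\EndFor
\State \Return the pure profile $x$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sep}
Algorithm~\ref{alg:sep} returns a profile $s$ with $y\cdot g(s)\le\eps/2$. It restarts at most $n^2K$ times over all calls combined.
\end{lemma}

\begin{proof}
There are $n(n-1)$ lists, so Lemma~\ref{lem:count} bounds the number of restarts. Consider the last pass of a call. During this pass the lists, and hence $\Phi$, are fixed.

Initially $\Phi(x)=0$, because \eqref{eq:stat} makes the total coefficient of each $E_p(x^{p\to j})$ vanish. This holds however inaccurate the estimates are. In round $q$ we have
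$$\Phi(x)-\sum_ax_q(a)\,\Phi(x^{q\to a})=\sum_{p\ne q}\sum_{i,j}y_{pij}\,x_p(i)\,\big(\delta_p(x^{p\to j},q)-\delta_p(x^{p\to i},q)\big).$$
The terms with $p=q$ cancel because $(x^{q\to a})^{q\to j}=x^{q\to j}$. No repair occurs in this pass and the coordinates of $y$ sum to one, so the right-hand side has absolute value at most $4n\theta$. The minimizing $a$ therefore raises $\Phi$ by at most $4n\theta$.

After $n$ rounds we reach a pure profile $s$ with $\Phi(s)\le4n^2\theta=\eps/2$. The estimates are exact at pure profiles, so $\Phi(s)=y\cdot g(s)$.
\end{proof}

\subsection{Computing the Equilibrium}

We use the following form of the ellipsoid method \cite[Theorem 6.4.1]{gls}. Let a polyhedron in $\mathbb R^N$ be defined by inequalities of encoding length at most $\varphi$. Given $N$, $\varphi$ and a strong separation oracle, a deterministic algorithm finds a point of the polyhedron or reports that it is empty, in oracle time polynomial in $N$ and $\varphi$.

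\begin{proof}[Proof of Theorem~\ref{thm:quant}]
Run this algorithm on
$$P=\{y\in\Delta_N:\ y\cdot g(s)\ge\eps\text{ for all }s\in S\}.$$
If a query lies outside $\Delta_N$, answer with a violated constraint of $\Delta_N$. Otherwise answer with the constraint of the profile $s$ returned by Algorithm~\ref{alg:sep}, which is violated by Lemma~\ref{lem:sep}. (If $g(s)=0$, then $s$ is itself an exact equilibrium and we stop.) Lemma~\ref{lem:sep} also shows that the rational polytope $P$ has no rational point, so the run reports that $P$ is empty. The number and bit lengths of the queries are $\poly(N,b,\log(1/\eps))$. Lemmas~\ref{lem:est}--\ref{lem:sep} then give the stated running time.

Let $Q$ be the set of profiles returned. Every oracle answer is also valid for the polyhedron defined by $\Delta_N$ and the constraints with $s\in Q$ alone, with the same $\varphi$. That polyhedron is therefore empty too, so $\max_{y\in\Delta_N}\min_{s\in Q}y\cdot g(s)<\eps$. By the minimax theorem, the linear program
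$$\min\ \tau\quad\text{subject to}\quad\sum_{s\in Q}\mu(s)g(s)+\omega=\tau\mathbf 1,\qquad\sum_{s\in Q}\mu(s)=1,\qquad\mu,\omega,\tau\ge0$$
has optimum $\tau^*<\eps$. We output $\mu$ from an optimal basic solution. It is a $\tau^*$-correlated equilibrium on at most $N+1$ profiles.

For exactness, consider the $(N+1)\times(N+1)$ basis matrix. Its entries have absolute value at most $2^{b+1}$ and denominators at most $2^{2b}$. Multiplying each row by the product of its denominators gives integer entries of absolute value at most $2^{3b(N+1)}$, and the right-hand side stays integral. The determinant then has absolute value at most $(N+1)!\,2^{3b(N+1)^2}\le1/\eps_0$. By Cramer's rule, either $\tau^*=0$ or $\tau^*\ge\eps_0$. So $\eps\le\eps_0$ forces $\tau^*=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), take $\eps=\eps_0$. The value $r=(|z|+L)^\kappa$ satisfies the hypothesis of Theorem~\ref{thm:quant} as soon as $2^{-L}\le\gamma$, that is,
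$$L\ge\log_2(64n^2/\eps)+\tfrac12\log_2(r\lambda).$$
The first term is $\poly(|z|)$ and the second is $O(\log(|z|+L))$. Hence some $L\le\poly(|z|)$ works, and then $r\le\poly(|z|)$.

For (b), replace $u_p$ by a deterministically computed approximation $\tilde u_p$ with error at most $2^{-L}$ and values in $2^{-L-1}\mathbb Z$. Then $b\le\poly(|z|)+L$, and $\tilde u_p$ has $2^{1-L}$-width at most $r=(|z|+L)^\kappa$. Apply Theorem~\ref{thm:quant} with accuracy $\eps/2$. If $L$ is a large enough constant multiple of $\lceil\log_2(2|z|/\eps)\rceil$, then $2^{1-L}\le\gamma$, so the running time is as claimed. Passing from $\tilde u_p$ back to $u_p$ changes each regret by at most $2^{1-L}\le\eps/2$.
\end{proof}

\section{Polynomial Rank Property for Polymatrix Variants}\label{sec:variants}

We now apply Theorem~\ref{thm:main} to three families of payoff functions $f$.

\begin{itemize}
\item A \emph{sorted sum} is $f(e)=\sum_{k=1}^{n-1}f_k(e_{(k)})$, where $e_{(1)}\ge\dots\ge e_{(n-1)}$ are the sorted edge payoffs, and $f_k(t)$ is rational and computable in polynomial time from $z,p,k,t$. Taking $f_k(t)=w_kt$ gives the sorted linear functions of \cite{dai}, with arbitrary weights. These include the maximum, the median and the sum.

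\item An \emph{$\ell_\rho$ norm} is $f(e)=(\sum_qe_q^\rho)^{1/\rho}$, where the edge payoffs are nonnegative and $\rho\ge1$ is a rational given in binary. These interpolate between the sum and the maximum.

\item A \emph{read-once formula} is a binary tree of gates, given in the input. Its leaves are positive edge payoffs, each used at most once, and positive rational constants, which may depend on $s_p$. A gate maps its inputs $(a,a')$ to
$$a^\alpha(a')^\beta\quad(|\alpha|,|\beta|\le1)\qquad\text{or}\qquad\big(\alpha a^\rho+\beta(a')^\rho\big)^{1/\rho}\quad(\alpha,\beta>0,\ \ 1/R\le|\rho|\le R).$$
The parameters $\alpha,\beta,\rho$ are rational and may vary between gates, and the integer $R$ is given in unary. The gates include $+$, $\times$ and $/$. Examples are the harmonic mean, proportional shares, and nested constant-elasticity-of-substitution utilities.
\end{itemize}

\begin{theorem}\label{thm:variants}
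The polymatrix variants given by these three families have the polynomial rank property. For sorted sums and $\ell_\rho$ norms, any layouts can be used. Consequently:
\begin{enumerate}
\item[(a)] For sorted sums, and for read-once formulas over $+,\times,/$, an exact correlated equilibrium can be computed in polynomial time.
\item[(b)] For $\ell_\rho$ norms and all read-once formulas, an $\eps$-correlated equilibrium can be computed in time $\poly(|z|,\log(1/\eps))$.
\end{enumerate}
Sorted sums also have the polynomial expectation property.
\end{theorem}

The case $f=\max$ recovers the result of \cite{dai}. Even there the conclusion is stronger, since the algorithm sees only the players' final utilities and never the edge games.

The proof uses two standard sources of low rank. The second is the kind of local expansion used in the fast multipole method \cite{fmm}.

\begin{lemma}\label{lem:rank}
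\begin{enumerate}
\item[(i)] Let $h(s)=\psi(\sum_qw_q(s_q))$, where the $w_q$ are vector-valued and the sum takes at most $k$ values. Then every flattening of $h$ has rank at most $k$.
\item[(ii)] Let a matrix have entries $\phi_c(\xi_t)$, where the real numbers $\xi_t$ lie within $\eta/2$ of a real number $\xi_0$. Suppose each $\phi_c$ is holomorphic near the disc $|\xi-\xi_0|\le\eta$, is real at real points, and has modulus at most $M$ on the disc. Then the matrix has $M2^{1-d}$-rank at most $d$ for every integer $d\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), a row of the flattening at $A$ is determined by $\sum_{q\in A}w_q(s_q)$. This partial sum takes at most $k$ values, as we see by fixing the other players' strategies.

For (ii), Cauchy's estimate bounds the $k$th Taylor coefficient of $\phi_c$ at $\xi_0$ by $M\eta^{-k}$. The terms of degree below $d$ form a matrix of rank at most $d$. The remaining terms contribute at most $\sum_{k\ge d}M2^{-k}=M2^{1-d}$ to each entry.
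\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variants}]
Write $u_p(s)=\sum_i\mathbf 1[s_p=i]\,u_p(i,s_{-p})$. Multiplying by $\mathbf 1[s_p=i]$ only sets rows or columns of a flattening to zero, and the terms have disjoint supports. So it suffices to bound the $\gamma$-ranks of $s\mapsto u_p(i,s_{-p})$ for a fixed $i$, at the cost of a factor $m$.

\medskip\noindent\emph{Sorted sums.} Let $t_1<\dots<t_J$ be the possible edge payoffs, so $J\le nm$. Let $n_j=\sum_{q\ne p}\mathbf 1[e_q\ge t_j]$. Since $e_{(k)}\ge t_j$ exactly when $k\le n_j$, telescoping gives
\begin{equation}\label{eq:sorted}
f(e)=\sum_{k=1}^{n-1}f_k(t_1)+\sum_{j=2}^J\ \sum_{k=1}^{n_j}\big(f_k(t_j)-f_k(t_{j-1})\big).
\end{equation}
The $j$th term depends only on $n_j$, which takes at most $n$ values. By Lemma~\ref{lem:rank}(i), every flattening of $u_p$ has rank at most $m\cdot Jn\le n^2m^2$.

Under a product distribution, the probability that $n_j=k$ is the coefficient of $X^k$ in
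$$\prod_{q\ne p}\big(\Pr[e_q<t_j]+\Pr[e_q\ge t_j]\,X\big).$$
Expanding this product, substituting into \eqref{eq:sorted} and averaging over $i$ proves the polynomial expectation property.

\medskip\noindent\emph{Norms.} Let $M\le2^{\poly(|z|)}$ bound the utilities, with $M\ge1$. The flattening at $A$ has entries $(\xi+\zeta)^{1/\rho}$, where $\xi=\sum_{q\in A\setminus\{p\}}e_q^\rho$ depends on the row and $\zeta\ge0$ depends on the column. The rows with $\xi=0$ are identical.

For the other rows we do casework on the largest term, as in \cite{dai}. This term $w$ has at most $nm$ possible values, and $\xi\in[w,nw]$. So these rows split into at most $nm\lceil\log_2n\rceil$ nonempty groups, each with $\xi\in[t,2t]$ for some $t>0$. On the disc $|\xi-3t/2|\le t$, the function $(\xi+\zeta)^{1/\rho}$ is holomorphic, and its modulus is at most
$$(5t/2+\zeta)^{1/\rho}\le3(t+\zeta)^{1/\rho}\le3M .$$
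Applying Lemma~\ref{lem:rank}(ii) to each group bounds the $2^{-L}$-rank by $O(nm\log n\cdot(L+\log M))$, independently of $\rho$. The utility can be approximated in polynomial time after factoring out $e_{(1)}$.

\medskip\noindent\emph{Read-once formulas.} To obtain $\mathcal T_p$, delete the subformulas that contain no edge payoff and suppress the nodes left with one child. Then attach the remaining players, including $p$, one at a time above the root. For each node $v$, either $A_v$ contains no opponent used in the formula, and the rank is at most one, or the used opponents in $A_v$ are exactly those of a subformula. In the second case the flattening has entries $\phi_c(\xi_t)$. Here $\xi_t$ is the natural logarithm of the value of the subformula, and $\phi_c$ evaluates the rest of the formula in context $c$.

Give each leaf a \emph{weight} equal to the largest absolute logarithm of its possible values. Give gates of the first kind weight $0$, and gates of the second kind weight $R(1+|\ln\alpha|+|\ln\beta|)$. Let $\Lambda\le\poly(|z|)$ be one plus the total weight. In logarithmic coordinates, the gates are
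$$\chi=\alpha\xi+\beta\xi'\qquad\text{and}\qquad\chi=\rho^{-1}\ln\big(\alpha\exp(\rho\xi)+\beta\exp(\rho\xi')\big).$$
We claim that for real $\xi'$, each gate is holomorphic in $\xi$ on the strip $|\operatorname{Im}\xi|<\pi/(2R)$, and satisfies
\begin{equation}\label{eq:gate}
|\operatorname{Im}\chi|\le|\operatorname{Im}\xi|,\qquad|\operatorname{Re}\chi|\le|\operatorname{Re}\xi|+|\xi'|+\text{(weight of the gate)} .
\end{equation}
This is clear for the first kind. For the second, $\alpha\exp(\rho\xi)$ has argument $\rho\operatorname{Im}\xi\in(-\pi/2,\pi/2)$. Adding a positive real keeps it in the right half-plane and does not increase the absolute value of its argument. The modulus of the sum lies between the larger of the two moduli and twice that. Taking the principal logarithm and dividing by $\rho$ proves the claim. The same holds with the two inputs exchanged.

By \eqref{eq:gate} and induction, every $\xi_t$ lies in $[-\Lambda,\Lambda]$. On the path from the subformula to the output, the other input of each gate is a real number determined by $c$. Hence $\phi_c$ is holomorphic on the strip, with modulus at most $\exp(2\Lambda+2)$ where $|\operatorname{Re}\xi|\le\Lambda+2$. Cover $[-\Lambda,\Lambda]$ by $\lceil2\Lambda R\rceil$ intervals of length $1/R$, and apply Lemma~\ref{lem:rank}(ii) with $\eta=1/R$ to the rows in each interval. The $2^{-L}$-rank is $O(\Lambda R(\Lambda+L))$.

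In logarithmic coordinates each gate is $1$-Lipschitz in each real input, so the utility can be approximated in polynomial time. If the gates are $+,\times,/$, the utility is a rational of polynomial bit length and can be computed exactly. Parts (a) and (b) now follow from Theorem~\ref{thm:main}.
\end{proof}

Several classical families from \cite{pr} also have polynomial rank at every cut. In graphical and hypergraphical games, a utility is a linear combination of indicators of table entries, each of rank one. In anonymous games, Lemma~\ref{lem:rank}(i) applies to the vector of strategy counts. In congestion games with listed strategies, it applies to the load of each resource. So a single deterministic algorithm finds exact correlated equilibria in all of these families from pure-profile queries, without being told which family it faces.

\section{Extensions and Future Directions}

\subsection{Alternative Payoff Functions}

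Theorems~\ref{thm:pr} and~\ref{thm:main}(a) have a common generalization. Suppose we are given decompositions $u_p=h_{p0}+h_{p1}+\dots+h_{pJ}$, with $1\le J\le\poly(|z|)$, into rational functions of $s$ that can be evaluated in polynomial time. Assume that the terms $h_{p0}$ have the polynomial expectation property, and that every other term satisfies the polynomial rank bound on its own given layout. Then, for games of polynomial type, an exact correlated equilibrium can still be found in polynomial time.

To see this, let $E_p$ be the true expectation of $h_{p0}$ plus separate estimates for the other terms. This is exact at pure profiles. If its defect exceeds $2n\theta$ in absolute value, then the defect of some $h_{pk}$ with $k\ge1$ exceeds $2n\theta/J$ in absolute value. Lemmas~\ref{lem:repair} and~\ref{lem:count} apply to that term with $\eps/J$ in place of $\eps$. There are $J$ times as many lists, and the rest of the proof is unchanged.

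Theorem~\ref{thm:quant} also applies when the width grows faster. Suppose a succinct game of polynomial type has rational utilities whose $\gamma$-width on given layouts is at most $\poly(|z|)\,\gamma^{-\alpha}$ for all $\gamma\in(0,1]$, with a constant $\alpha<2$. By \eqref{eq:gamma}, it suffices to have $r^{1-\alpha/2}\ge\poly(|z|)\,\eps^{-\alpha}\lambda^{\alpha/2}$, which holds for some $r\le\poly(|z|,1/\eps)$. We therefore find an $\eps$-correlated equilibrium deterministically in time $\poly(|z|,1/\eps)$.

Rounding partial sums shows that this covers $1$-Lipschitz functions of a sum of edge payoffs in $[-1,1]$, with $\alpha=1$. One example is $f(e)=\max(0,\sum_qe_q)$. We do not determine the complexity of exact equilibria for this function.

\subsection{Necessity of Polynomial Expectation}

Theorem~\ref{thm:main} cannot be obtained by computing expectations and invoking Theorem~\ref{thm:pr}. Recall that $\mathsf{UP}$ is the class of languages with a polynomial-time verifier that accepts at most one certificate per input.

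\begin{proposition}
\begin{enumerate}
\item[(a)] The polymatrix variant given by the harmonic mean of positive edge payoffs does not have the polynomial expectation property, with expectations written as binary fractions.
\item[(b)] If $\mathsf P\ne\mathsf{UP}$, there is a succinct game of polynomial type in which every flattening has rank at most one, but expected utilities cannot be approximated to within $1/3$ in deterministic polynomial time.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), let player $n$ face $k=n-1\ge2$ opponents with $S_q=\{0,1\}$ and $e_q=1/(1+2^{q-1}s_q)$. Under uniform play, the expected harmonic mean is
$$\frac k{2^k}\sum_{j=k}^{J}\frac1j,\qquad J=k+2^k-1 .$$
A prime in $(J/2,J]$ is odd, exceeds $k$, and divides exactly one $j$ in this range. It therefore divides the reduced denominator. By the prime number theorem, the product of these primes is $2^{\Omega(J)}$, so the answer has exponentially many bits.

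For (b), take a language in $\mathsf{UP}\setminus\mathsf P$, with certificates padded to length exactly $n=\poly(|z|)$. Let $S=\{0,1\}^n$. Set $u_p(s)=2^n$ if $s$ is a certificate for $z$, and $u_p(s)=0$ otherwise. Each flattening has at most one nonzero entry. The expected utility under uniform play is $1$ if $z$ is in the language and $0$ otherwise.
\end{proof}

By Theorem~\ref{thm:variants}(a), the harmonic mean thus gives a natural polymatrix variant with efficiently computable exact equilibria and without the polynomial expectation property. The obstruction there is the length of the answer. Part (b) shows that, under the rank hypothesis alone, even approximate expectations may be unavailable.

\subsection{Necessity of Polynomial Rank}

For deterministic query algorithms, the rate at which we allow the width to grow with the precision is the best possible. Let $W$ be a nondecreasing function on the positive integers with $W\ge1$. Let $\mathcal G_W$ be the class of games with rational utilities and given layouts in which every utility has $2^{-L}$-width at most $W(L)$ for every $L\ge1$.

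\begin{proposition}
A deterministic query algorithm of cost $\poly(n,m,b)$ can find an exact correlated equilibrium of every game in $\mathcal G_W$ if and only if $W$ is bounded by a polynomial.
\end{proposition}

\begin{proof}
If $W$ is polynomially bounded, repeat the proof of Theorem~\ref{thm:main}(a) with $n+m+b$ in place of $|z|$.

Conversely, suppose such an algorithm exists. Take any $L\ge2$ with $W(L)\ge4$, and let $n=\min\{L,\lfloor\log_2W(L)\rfloor\}$. Take any $n$-player two-strategy game with utilities in $\{0,1\}$, multiply its utilities by $2^{-L}$, and choose arbitrary layouts. For $L'\le L$, the zero matrix approximates every flattening to within $2^{-L'}$. For $L'>L$, every flattening has rank at most $2^n\le W(L')$. So the scaled game lies in $\mathcal G_W$, with $b=L$.

Scaling does not change the exact correlated equilibria, so Theorem~\ref{thm:hn} gives $2^{\Omega(n)}\le\poly(L)$. Thus $n=O(\log L)$, and hence $W(L)\le\poly(L)$.
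\end{proof}

One further direction concerns the layouts. Our algorithm needs them as input unless, as for sorted sums and norms, any choice works. Can an exact correlated equilibrium be found in polynomial time when layouts of polynomial width exist but are not given?

\end{document}
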